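\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Adaptive Optimal Control of Linear Periodic Systems: Self-Excitation and Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider adaptive linear quadratic control of continuous-time linear periodic systems driven by Brownian noise. The state is measured, the period is known, and both system matrices are unknown trigonometric polynomials with a known bound on their order. The plant is controllable, and its input matrix has full column rank at some time. If such a plant is time-invariant, its optimal closed loop does not identify it, and the local minimax regret over a horizon $\tau$ is at least of order $\sqrt\tau$. We prove that, for almost all cost weights, time-invariance is the only obstruction. For every nonconstant plant of this class and almost all constant positive definite weights, the optimal gain satisfies no linear relation with trigonometric polynomial coefficients, so the optimal closed loop identifies the plant. A least squares controller then stops probing after a finite time and has expected regret $(c^*+o(1))\log\tau$, with an explicit $c^*$. It needs no initial stabilizing gain, no bound on the parameters and no resetting of the state. No controller achieves a smaller constant on a set of plants of positive measure.
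\end{abstract}

\section{Introduction}
A controller that learns must regulate the plant and keep the data informative at the same time. For linear time-invariant systems with quadratic cost, these tasks conflict. Under a constant feedback $u=-Kx$, the data reveal only $A-BK$, which is in general not enough to find the optimal gain \cite{Polderman}. Exploration must continue forever. In discrete time, the optimal regret over a horizon $\tau$ is of order $\sqrt\tau$ \cite{AS,SF}.

Logarithmic or polylogarithmic regret is known when there is extra structure: one matrix is known \cite{Cassel,Jedra}, or side information makes the closed loop informative \cite{FTM}. For structured time-invariant models, the boundary between the two rates was found by Liu \cite{Liu}, following Ziemann and Sandberg \cite{ZS}. Closest to the present work is the observation of Basei, Guo, Hu and Zhang \cite{Basei} that the time dependence of a finite-horizon optimal gain identifies a \emph{constant} pair $(A,B)$. This gives nearly logarithmic regret when the state is reset after each episode.

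Much less is known for time-varying plants. Under arbitrary variation, even sublinear regret can be impossible \cite{Minasyan}. Pang and Jiang \cite{PJ} raised the problem of infinite-horizon adaptive optimal control of time-varying systems with guaranteed stability. They treated continuous-time linear periodic (CTLP) systems by value iteration in a Fourier basis; see \cite{PJM} for policy iteration. Their method uses noise-free data, an exploration signal, an assumed excitation condition, and resets to keep the state bounded. It leaves open how much exploration a periodic plant needs, and how much it costs to learn along one noisy trajectory.

This paper answers both questions for controllable CTLP systems with full-rank input, known period and a known finite number of harmonics. The main result (Theorem \ref{T1}) is that, \emph{unless the plant is time-invariant, its optimal closed loop is persistently exciting for almost all cost weights}. There is no condition on the amplitude, frequency or shape of the variation. Time dependence of the gain does not suffice here, because the unknown matrices depend on time as well. One must show that no nontrivial combination of the rows of the gain, with trigonometric polynomial coefficients, is a trigonometric polynomial. This is a statement about the periodic Riccati equation (PRE), and to our knowledge it is new.

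We then give a controller that attains regret $(c^*+o(1))\log\tau$ whenever this excitation holds, without resets or an initial stabilizing gain (Theorem \ref{T2}). The constant is optimal at almost every such plant, while order $\sqrt\tau$ is unavoidable in the local minimax sense when excitation fails (Theorem \ref{T3}). Thus a nonconstant periodic plant is, for almost all weights, asymptotically cheaper to learn than a time-invariant one.

Section II formulates the problem. Section III treats self-excitation, and Section IV the controller and the lower bounds. Section V gives two examples, and Section VI concludes.

\textbf{Notations}: $|\cdot|$ and $\|\cdot\|$ are the Euclidean and Frobenius norms, and $\otimes$ is the Kronecker product. The transpose $^\top$ involves no conjugation. A prime denotes $d/dt$. Positive deterministic constants $c,C$ may change from line to line.

\section{Problem Formulation and Preliminaries}
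Consider the system
\begin{equation}\label{sys}
dx=(A(t)x+B(t)u)\,dt+dw,\qquad x(0)=x_0,
\end{equation}
where $x\in\RR^n$, $u\in\RR^m$ and $w$ is a standard Brownian motion. The entries of $A$ and $B$ are real trigonometric polynomials of order at most $N$ and period $T=2\pi/\omega$. With
$$F_N(t)=[1,\cos\omega t,\sin\omega t,\dots,\cos N\omega t,\sin N\omega t]^\top,\qquad \phi=F_N\otimes[x^\top,u^\top]^\top,$$
system (\ref{sys}) reads $dx=\Theta\phi\,dt+dw$. The numbers $T$ and $N$ are known, and the matrix $\Theta$ of Fourier coefficients is unknown. Let $\Phi$ be the transition matrix of $A$. The plant is \emph{controllable} if $\xi^\top\Phi(0,s)B(s)\equiv0$ implies $\xi=0$. A controllable plant is stabilizable by periodic feedback \cite{BCD}.

\begin{assumption}\label{A1}
The plant is controllable, and $B(t)$ has rank $m$ for some $t$.
\end{assumption}

The running cost is $x^\top Qx+u^\top Ru$, with known constant weights $Q>0$, $R>0$. Put $S=R^{-1}$. The associated PRE is
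\begin{equation}\label{pre}
-P'=A^\top P+PA-PBSB^\top P+Q.
\end{equation}

\begin{lemma}\label{L1}
For a stabilizable plant, (\ref{pre}) has a unique periodic positive definite solution $P^*$. With $K^*=SB^\top P^*$, the matrix $A_c=A-BK^*$ is exponentially stable, and $\xi^\top P^*(t_0)\xi$ is the minimal noise-free cost from $x(t_0)=\xi$. The stabilizable $\Theta$ form an open set, and $P^*,K^*$ are real analytic in $(\Theta,Q,R)$ for the supremum norm.
\end{lemma}
\begin{proof}
The first two sentences are standard \cite{BCD}. The last follows from the implicit function theorem, since the linearization of (\ref{pre}) is the invertible periodic Lyapunov operator of $A_c$.
\end{proof}

A controller is \emph{admissible} if $u$ is a nonanticipative functional of $x$ and an independent random seed, and if for every $\Theta$ the closed loop has a unique strong solution with $\int_0^\tau|u|^2dt<\infty$ almost surely for all $\tau$. Its regret is
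$$\mathcal R_\Theta(\tau)=\E\int_0^\tau(x^\top Qx+u^\top Ru)\,dt-\frac{\tau}{T}\int_0^T\tr P^*(t)\,dt.$$
Let $x^*,\phi^*$ be the signals under $u=-K^*x$, with the same $x_0$ and $w$. Let $\Sigma>0$ be the periodic solution of $\Sigma'=A_c\Sigma+\Sigma A_c^\top+I$. The process $x^*$ is Gaussian with exponentially decaying correlations, and all moments of a Gaussian quadratic functional are comparable. This gives the following fact.

\begin{fact}\label{F1}
For continuous $T$-periodic $Y$, we have $\int_0^\tau x^{*\top}Yx^*dt=\frac\tau T\int_0^T\tr(Y\Sigma)\,dt+O(\sqrt\tau)$ in every $L^q$, $q<\infty$. In particular, $\int_0^\tau\phi^*\phi^{*\top}dt=\tau\Gamma+O(\sqrt\tau)$, where
$$\Gamma=\frac1T\int_0^T F_NF_N^\top\otimes\left(\begin{bmatrix}I\\-K^*\end{bmatrix}\Sigma\begin{bmatrix}I\\-K^*\end{bmatrix}^\top\right)dt.$$
\end{fact}

\begin{definition}\label{D1}
A \emph{relation of order $M$} is a nonzero pair of real trigonometric polynomials $\alpha(t)\in\RR^n$, $\beta(t)\in\RR^m$, of period $T$ and order at most $M$, with
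$$\alpha(t)=K^*(t)^\top\beta(t)\quad\text{for all }t.$$
A stabilizable plant is \emph{self-exciting} for $(Q,R)$ if there is no relation of order $N$. Since $\Sigma>0$, this is equivalent to $\Gamma>0$.
\end{definition}

For any controller, define $v=u+K^*x$ and $D(\tau)=\int_0^\tau v^\top Rv\,dt$.

\begin{lemma}\label{L2}
Uniformly over admissible controllers and compact sets of stabilizable $\Theta$,
\begin{gather}
\int_0^\tau|\phi-\phi^*|^2dt\le CD(\tau),\label{comp}\\
(1-Ce^{-c\tau})\,\E D(\tau/2)-C\le\mathcal R_\Theta(\tau)\le\E D(\tau)+C.\label{reg}
\end{gather}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{Self-Excitation of Optimal Periodic Feedback}
The argument runs as follows. If relations exist for a set of weights of positive measure, they exist for all weights. We may then let the weights degenerate, as in cheap control \cite{KKO}, so that the closed loop becomes fast and the plant looks frozen. For frozen plants the question is algebraic, and relations force a rigid form (Lemma \ref{L4}). This form and two further limits in complex time show that the plant is constant.

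In this section time is scaled so that $\omega=1$. Put $z=e^{it}$ and $\K=\CC(z)$. Trigonometric polynomials are Laurent polynomials in $z$, and $d/dt=iz\,d/dz$ acts on $\K$. For symmetric $Q,S$, define
$$H=\begin{bmatrix}A&-BSB^\top\\-Q&-A^\top\end{bmatrix},\qquad\chi(\mu)=\det(\mu I-H).$$
The polynomial $\chi$ is even. Write $f^-(\mu)=f(-\mu)$. By the entries of $Q$ and $S$ we mean those on and above the diagonal.

\begin{lemma}\label{L3}
Let $(A,B)$ satisfy the Kalman rank condition over an algebraically closed field $\mathbb F$ of characteristic zero, with $B$ of rank $m$. Then $\chi$ is irreducible over $\mathbb F$ as a polynomial in $\mu$ and the entries of $Q,S$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

For $A,B$ over $\K$, let $\cV\subset\K^n$ be the column space of $[B,AB,\dots,A^{n-1}B]$, and let $X$ be a basis matrix chosen from these columns. Define $A_\cV,B_\cV$ by $AX=XA_\cV$ and $B=XB_\cV$. Let $H_\cV$ and $\chi_\cV$ be formed from $(A_\cV,B_\cV,X^\top QX,S)$.

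\begin{lemma}\label{L4}
Let $A,B$ be Laurent polynomial matrices with coefficients in a countable field $k_0\subset\CC$, with $B$ of rank $m$ over $\K$. Let the entries of $Q,S$ be algebraically independent over $k_0$. If $ff^-$ divides $\chi_\cV$ for some $f\in\K[\mu]$ of positive degree, then there is $\gamma\in\K$ with
\begin{equation}\label{rigid}
(A^lB)'=(l+1)\gamma A^lB,\qquad l=0,1,\dots.
\end{equation}
In particular, $\cV$ has a constant basis. If $\cV=\K^n$, then $[A,B]'=\gamma[A,B]$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Return to a plant satisfying Assumption \ref{A1}. Define subspaces of $\K^n$ by
$$\cV_0=0,\qquad\cV_1=\operatorname{Im}B,\qquad\cV_{j+1}=\cV_j+(A-d/dt)\cV_j\quad(j\ge1).$$
For analytic systems, controllability is equivalent to $\cV_\nu=\K^n$ for some $\nu$ \cite{SM}. Take the least such $\nu$.

Let $1\le j\le\nu$, and suppose that $\cV_1,\dots,\cV_{j-1}$ have constant bases. These can be taken real. Choose coordinates $x=(x_1,\dots,x_j)$ in which the first $i$ blocks span $\cV_i$ for each $i<j$. Then only the first block of $B$ is nonzero, and $A_{il}=0$ for $i>l+1$. For $\eps>0$, the substitution $\hat x_i=\eps^{-i}x_i$ turns the noise-free plant into
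\begin{equation}\label{scaled}
\eps\hat x'=A_\eps\hat x+Bu,\qquad(A_\eps)_{il}=\eps^{l-i+1}A_{il}.
\end{equation}
As $\eps\to0$, $A_\eps$ tends to the matrix $\bar A$ formed by the subdiagonal blocks of $A$. The columns of $\mathcal C=[B,\bar AB,\dots,\bar A^{n-1}B]$ span $\cV_j$. Let $P_\eps$ be the optimal cost matrix of (\ref{scaled}) for the cost $\eps^{-1}\int(\hat x^\top Q\hat x+u^\top Ru)\,dt$. The optimal gain is $SB^\top P_\eps$.

\begin{lemma}\label{L5}
Let $t_0\in\RR$ be a point where $\mathcal C$ has maximal rank, and let $\xi\in\operatorname{Im}\mathcal C(t_0)$. As $\eps\to0$, $\xi^\top P_\eps(t_0)\xi$ converges to the optimal cost from $\xi$ of the time-invariant plant $(\bar A(t_0),B(t_0))$ with weights $(Q,R)$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

These lemmas lead to the main result.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold.
\begin{enumerate}
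\item[a)] If $(A,B)$ is constant, a relation of order $0$ exists for all weights.
\item[b)] If $(A,B)$ is not constant, then for each $M$ the weights $Q>0$, $R>0$ that admit a relation of order $M$ form the zero set of a nonzero real analytic function. Hence the plant is self-exciting for an open dense set of weights of full measure, and for almost all weights there is no relation of any order.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
For one scalar Riccati equation with given rational coefficients, the existence of rational solutions can be decided by Kovacic's algorithm \cite{Kovacic}. The count of zeros in Step 3 of our proof is in that spirit.
\end{remark}

\section{Adaptive Optimal Control with Logarithmic Regret}
The controller uses one fixed probing signal. For $j\ge1$, let $u_0(t)$ be the $i$th unit vector $\mathbf e_i$ on $[T/(2j+1),T/(2j))$, where $i\equiv j\pmod m$. Let $u_0=0$ elsewhere on $[0,T]$. Put $t_k=kT$ and $\nu_k=\sup_{t_k\le t\le t_{k+1}}|w(t)-w(t_k)|$.

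\begin{lemma}\label{L6}
For a controllable plant there are $c_0,C>0$ such that, whatever $x(t_k)$ and $a>0$ are, the input $u(t)=au_0(t-t_k)$ gives
$$\int_{t_k}^{t_{k+1}}\phi\phi^\top dt\ge(c_0a^2-C\nu_k^2)I.$$
\end{lemma}
\begin{proof}
Take $k=0$. A linear form in $\phi$ is $\alpha^\top x+\beta^\top u$, with $\alpha,\beta$ of order at most $N$. Let $\mathcal A$ be the span of all $\alpha(t)^\top\Phi(t,0)\xi$, a finite-dimensional space of entire functions. Let $x^0$ be the noise-free response to $u_0$ from zero, and suppose $\alpha^\top x^0+\beta^\top u_0\in\mathcal A$. Comparing the two sides of a time $s$ at which channel $i$ is switched on gives
$$\alpha(t)^\top\int_s^t\Phi(t,r)B(r)\mathbf e_i\,dr+\beta_i(t)=0\quad\text{for all }t.$$
These times $s$ accumulate at $0$, so by analyticity the identity holds for all $s$. Taking $s=t$ gives $\beta=0$. Differentiating in $s$ gives $\alpha=0$, by controllability. Thus, for unit coefficient vectors, the $L^2$ distance from $\alpha^\top x^0+\beta^\top u_0$ to $\mathcal A$ is bounded below. The initial state contributes an element of $\mathcal A$, and the noise contributes at most $C\nu_0$.
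\end{proof}

\begin{algorithm}
\For{$k=0,1,2,\dots$}{
Compute $V_k=I+\int_0^{t_k}\phi\phi^\top dt$ and $\hat\Theta_k=\big(\int_0^{t_k}dx\,\phi^\top\big)V_k^{-1}$\;
Compute $L_k=3+k+\tr V_k+\sum_{j\le k}|x(t_j)|^2$\;
\eIf{$\lambda_{\min}(V_k)\ge\sqrt{L_k}$, $\hat\Theta_k$ is stabilizable, and its optimal gain $\hat K_k$ has $\sup_t\|\hat K_k(t)\|\le\log L_k$}
{apply $u=-\hat K_k(t)x$ on $[t_k,t_{k+1})$\;}
{probe with $u=a_ku_0(t-t_k)$ on $[t_k,t_{k+1})$, where $a_k^2=\sqrt{L_k}\log L_k$\;}}
\caption{Certainty equivalence with triggered probing}\label{alg}
\end{algorithm}

\begin{remark}
Probing when the data are inadequate goes back to Lai and Wei \cite{LW}, and a test on $\lambda_{\min}(V_k)$ is also used in \cite{Jedra}. In Algorithm \ref{alg} the thresholds depend on the accumulated energy $L_k$ instead of on time. This is what makes a stabilizing gain unnecessary. We assume that $\hat K_k$ is computed exactly. It is the limit of the model-based value iteration in \cite[Theorem 1]{PJ}.
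\end{remark}

Let $\partial K[\Delta](t)$ be the derivative of $K^*(t)$ with respect to $\Theta$ in the direction $\Delta$. Define
$$\mathcal J(\Delta)=\frac1T\int_0^T\tr\big(\partial K[\Delta]^\top R\,\partial K[\Delta]\,\Sigma\big)dt,\qquad c^*(\Theta)=\E\,\mathcal J(\Xi\Gamma^{-1/2})\quad\text{if }\Gamma>0,$$
where $\Xi$ has the size of $\Theta$ and independent standard normal entries. We have $c^*>0$, because replacing $A$ by $A+sI$ gives $P^*$ a positive definite derivative in $s$, and $\Gamma>0$ forces $B\not\equiv0$.

\begin{theorem}\label{T2}
Apply Algorithm \ref{alg} to a controllable plant (\ref{sys}).
\begin{enumerate}
\item[a)] The variable $\sup_{\tau\ge1}\tau^{-1}\int_0^\tau(|x|^2+|u|^2)\,dt$ has finite moments of all orders, and $\mathcal R_\Theta(\tau)=O(\sqrt\tau\log\tau)$.
\item[b)] If the plant is self-exciting, then the time of the last probe has finite moments of all orders, and
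$$\mathcal R_\Theta(\tau)=(c^*(\Theta)+o(1))\log\tau.$$
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{T3}
Fix the weights and any admissible controller.
\begin{enumerate}
\item[a)] For almost every self-exciting $\Theta$, $\limsup_{\tau\to\infty}\mathcal R_\Theta(\tau)/\log\tau\ge c^*(\Theta)$.
\item[b)] If $\Theta$ is stabilizable and not self-exciting, there are $\Delta$ and $c>0$, independent of the controller, such that for all large $\tau$,
$$\max\{\mathcal R_\Theta(\tau),\ \mathcal R_{\Theta+\tau^{-1/4}\Delta}(\tau)\}\ge c\sqrt\tau.$$
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix. Part b) adapts the perturbations invisible in closed loop that were used in \cite{SF,ZS}.
\end{proof}

By Theorem \ref{T1}, under Assumption \ref{A1} every constant plant falls under Theorem \ref{T3}b), and every nonconstant plant falls under Theorem \ref{T2}b) for almost all weights.

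\section{Examples}
The triple inverted pendulum of \cite[Section IV]{PJ} has
$$A(t)=\begin{bmatrix}0&I_3\\A_{21}(t)&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}0\\B_2\end{bmatrix},$$
where $\det B_2=1$ and the periodic load makes $A_{21}$ a nonconstant trigonometric polynomial of order at most $3$. Assumption \ref{A1} holds because $B_2$ is invertible. Add noise as in (\ref{sys}) and take any $N\ge3$. For almost all weights, Algorithm \ref{alg} stabilizes the pendulum without resets, stops probing, and has logarithmic regret. It need not know that $B$ is constant. If the load is constant instead, the $\sqrt\tau$ lower bound applies for all weights.

Exceptional weights do occur. Let $n=m=2$, $B=Q=R=I$, and let $A(t)$ be any skew-symmetric trigonometric polynomial. Then $P^*=K^*=I$, so there is a relation of order $0$. Hence ``almost all'' cannot be replaced by ``all'' in Theorem \ref{T1}. For given weights, self-excitation is decided by testing $\Gamma>0$.

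\section{Conclusion}
For controllable CTLP systems with full-rank input and finitely many harmonics, any nonzero time variation removes the need for permanent exploration, for almost all weights. When the period and a bound on the order are known, the optimal regret is then logarithmic with an explicit constant. The results are asymptotic, and the transient cost may be large. Unknown periods, output feedback and quasi-periodic coefficients remain to be studied.

\appendix
\subsection{Proof of Lemma \ref{L2}}
The error $e=x-x^*$ satisfies $e'=A_ce+Bv$, $e(0)=0$. Exponential stability and Young's inequality give (\ref{comp}). If $\E D(\tau)=\infty$, the cost is infinite and (\ref{reg}) is trivial. Otherwise It\^o's formula gives
$$\mathcal R_\Theta(\tau)=\E D(\tau)-\E\,x(\tau)^\top P^*(\tau)x(\tau)+O(1),$$
which proves the upper bound. Write $e=e_1+e_2$, where $e_1$ is driven by $v$ before $\tau/2$ and $e_2$ by $v$ after $\tau/2$. Then $|e_1(\tau)|^2\le Ce^{-c\tau}D(\tau/2)$. With $u_2=v-K^*e_2$, completion of squares gives
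$$e_2(\tau)^\top P^*(\tau)e_2(\tau)=\int_{\tau/2}^\tau(v^\top Rv-e_2^\top Qe_2-u_2^\top Ru_2)\,dt\le(1-\delta)(D(\tau)-D(\tau/2))$$
for some $\delta\in(0,1)$, since $Q>0$. Apply $|a+b|^2\le|a|^2/(1-\delta)+|b|^2/\delta$ in the norm of $P^*(\tau)$, with $a=e_2$ and $b=x^*+e_1$. The lower bound follows.

\subsection{Proof of Lemma \ref{L3}}
Suppose $\chi=\chi_1\chi_2$ is a nontrivial factorization. Since $\chi$ is monic in $\mu$, both factors have positive degree in $\mu$. For each $\xi\in\mathbb F^n$, replacing $Q$ by $Q+s\xi\xi^\top$ is a perturbation of $H$ of rank at most one. So $\chi$ has degree at most one in $s$, and one factor has zero derivative in the direction $\xi\xi^\top$. The two corresponding sets of $\xi$ are Zariski closed and cover $\mathbb F^n$, so one of them is $\mathbb F^n$. That factor is independent of $Q$. Setting $Q=0$ shows that it divides $\det(\mu I-A)\det(\mu I+A^\top)$, so it is independent of $S$ too. Thus some $\mu_0$ is an eigenvalue of $H$ for all $(Q,S)$.

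By the Hautus test, the spaces $\mathcal N_\pm=\{(x,u):(\pm\mu_0I-A)x=Bu\}$ have dimension $m$. On each, $x$ determines $u$. Choose $L\in\mathbb F^{m\times n}$ such that $(x,u)\mapsto Lx$ is injective on both. Take $S=I$ and $Q=sL^\top L$. For all but finitely many $s$, the pairing $x_-^\top Qx+u_-^\top u$ of $\mathcal N_-$ with $\mathcal N_+$ is nondegenerate. Fix such an $s$.

Let $(x,p)$ be an eigenvector for $\mu_0$, and put $u=-B^\top p$. Then $(x,u)\in\mathcal N_+$, and for $(x_-,u_-)\in\mathcal N_-$,
$$x_-^\top Qx=-x_-^\top(\mu_0I+A^\top)p=(Bu_-)^\top p=-u_-^\top u.$$
Hence $x=0$ and $u=0$. Then $B^\top p=0$ and $(\mu_0I+A^\top)p=0$, so $p=0$ by the Hautus test. This is a contradiction.

\subsection{Proof of Lemma \ref{L4}}
Call a polynomial in $\K[\mu]$ \emph{split} if it equals $\pm gg^-$ for some monic $g\in\K[\mu]$. Automorphisms of $\CC$ act on $\K[\mu]$ through the coefficients.

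\emph{Step 1: $\chi$ is split for all complex symmetric $Q,S$.} Start with the given weights, and let $k=k_0(Q,S)$. The map $Q\mapsto X^\top QX$ on symmetric matrices over the algebraic closure $\bar\K$ is onto. So Lemma \ref{L3} over $\bar\K$ and Gauss's lemma show that $\chi_\cV$ is irreducible in $k(z)[\mu]$. In particular it is squarefree, so no irreducible factor of $f$ is even.

The product of the monic irreducible factors of $\chi_\cV$ in $\K[\mu]$ that are not even is invariant under $\operatorname{Aut}(\CC/k)$. It therefore lies in $k(z)[\mu]$, and so equals $\chi_\cV$. Since $\chi_\cV$ is even and squarefree, $\mu$ is not a factor. Thus the factors occur in distinct pairs $g,\pm g^-$, and $\chi_\cV$ is split. In a basis extending $X$, block triangularity gives $\chi=\pm\chi_\cV d_ud_u^-$, where $d_u$ is the characteristic polynomial of $A$ on $\K^n/\cV$. So $\chi$ is split.

The group $\operatorname{Aut}(\CC/k_0)$ is transitive on pairs $(Q,S)$ with algebraically independent entries, and these pairs are dense. It remains to see that being split is a closed condition. By Gauss's lemma, a monic factor of $\chi$ has Laurent polynomial coefficients. Its roots are eigenvalues of $H$, so these coefficients are bounded by $C(|z|+1/|z|)^C$, locally uniformly in $(Q,S)$. The factors thus stay in a bounded subset of a finite-dimensional space, and we may pass to limits.

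\emph{Step 2: one input at a time.} Fix $0\ne\eta\in\CC^m$, and put $S=\eta\eta^\top$, $b=B\eta$, $d_A=\det(\mu I-A)$ and $y=(\mu I-A)^{-1}b$. A Schur complement gives $\chi=(-1)^nd_Ad_A^-\,(1+y^\top Qy^-)$. By Step 1, for every complex symmetric $Q$,
\begin{equation}\label{norm}
1+y^\top Qy^-=hh^-,\qquad\text{with }d_Ah\in\CC[z,z^{-1},\mu].
\end{equation}
We claim that $(A^lb)'=(l+1)\gamma_\eta A^lb$ for all $l$ and some $\gamma_\eta\in\K$. Let $d$ be the minimal polynomial of $b$ under $A$, and $r$ its degree.

Suppose $r=1$, so that $Ab=ab$ with $a\in\K$. The left side of (\ref{norm}) is $(\mu^2-a^2-b^\top Qb)/(\mu^2-a^2)$. An even irreducible polynomial occurs in $hh^-$ to an even power. Hence $a^2+b^\top Qb$ is a square in $\K$ for all $Q$. Put $\kappa=a$ if $a\ne0$, and otherwise let $\kappa$ be a nonzero entry of $b$. Then $1+q(b_i/\kappa)^2$ is a square for all $i$ and all $q\in\CC$. If $b_i/\kappa$ were nonconstant, this function would have a simple zero for generic $q$. So $a/\kappa$ and $b/\kappa$ are constant, and the claim holds with $\gamma_\eta=\kappa'/\kappa$.

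Suppose $r\ge2$. We use Bertini's theorem \cite[Th\'eor\`eme 6.3]{Jouanolou}: if a morphism from a smooth irreducible complex variety to an affine space has image of dimension at least two, then the preimage of a general affine hyperplane is nonempty, irreducible and reduced. Consider
$$Y=y(y^-)^\top+y^-y^\top\quad\text{on the surface }\{(\mu,z):z\ne0,\ d_Ad_A^-\ne0\}.$$
If the image of $Y$ had dimension two, then by (\ref{norm}) the curve $hh^-=0$ would be nonempty, irreducible and reduced for general $Q$. But $\mu\mapsto-\mu$ exchanges the zero sets of $h$ and $h^-$. Both would be the whole curve, so it would not be reduced. Hence the image has dimension at most one.

It follows that $\mathfrak dY=0$ for a derivation $\mathfrak d=\partial_t-\rho\,\partial_\mu$ with $\rho\in\K(\mu)$. Since $Y$ is even and $Y\sim-2bb^\top/\mu^2$ at infinity, $\rho$ is odd and $\rho=O(\mu)$. Write $y=p/d$. Then $p=\sum_{l<r}p_l\mu^l$, with $p_0,\dots,p_{r-1}$ independent over $\K$. As $r\ge2$, the vectors $y$ and $y^-$ are not proportional. View them as linear forms, and $Y$ as twice their product. Unique factorization and $\mathfrak dY=0$ then give $\mathfrak dy=\vartheta y$, with $\vartheta\in\K(\mu)$ odd.

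Thus $\mathfrak dp=\sigma p$, where $\sigma=\vartheta+\mathfrak dd/d$. Choose $\xi_0,\xi_1\in\K^n$ with $\xi_0^\top p=1$ and $\xi_1^\top p=\mu$. Then
$$\sigma=\xi_0^\top\partial_tp,\qquad\rho=\xi_1^\top\partial_tp-\sigma\mu,$$
so both are polynomials in $\mu$. Therefore $\rho=-\gamma_\eta\mu$ with $\gamma_\eta\in\K$, and comparison of degrees in $\mathfrak dp=\sigma p$ gives $\sigma\in\K$. Since $\vartheta$ is odd, $\mathfrak d(dd^-)/(dd^-)=2\sigma$, which has no pole in $\mu$. So every root $a\in\bar\K$ of $d$ satisfies $a'=\gamma_\eta a$, and $\mathfrak dd/d=r\gamma_\eta$. Then $\vartheta$ is odd and independent of $\mu$, hence zero. Expanding $\mathfrak dy=0$ with $y=\sum_lA^lb\,\mu^{-l-1}$ proves the claim.

\emph{Step 3: conclusion.} We have $B'\eta=\gamma_\eta B\eta$ for every $\eta$, and $B$ is injective over $\K$. Comparing $\eta_1$, $\eta_2$ and $\eta_1+\eta_2$ shows that $\gamma_\eta$ does not depend on $\eta$. This is (\ref{rigid}). It makes $\cV$ invariant under $d/dt$, so the reduced echelon basis of $\cV$ is constant. It also gives $A'A^lB=\gamma A^{l+1}B$, so $A'=\gamma A$ when $\cV=\K^n$.

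\subsection{Proof of Lemma \ref{L5}}
In the time $(t-t_0)/\eps$, the coefficients of (\ref{scaled}) are $(\bar A(t_0),B(t_0))+O(\eps)$ on bounded intervals, and the cost is the usual one. So the lower limit is at least every finite-horizon optimal cost of the frozen plant. These costs increase to the infinite-horizon cost.

For the upper limit, choose an input that steers $\xi$ to zero in finite time in the frozen plant, with cost within $\delta$ of the optimum. In (\ref{scaled}) it leaves a final state $O(\eps)$. The first $j-1$ blocks lie in the controllable subspace of the frozen plant, so an $O(\eps)$ correction of the input makes these blocks of the final state zero. What remains is $\hat x_j=O(\eps)$, that is, $x=O(\eps^{j+1})$. Now apply a fixed stabilizing feedback of the original plant. Then $|\hat x|+|u|\le C\eps e^{-c(t-t_0)}$, and the remaining cost is $O(\eps)$. Let $\eps\to0$ and then $\delta\to0$.

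\subsection{Proof of Theorem \ref{T1}}
Part a) holds because $K^*$ is constant. For b), consider the map $(\alpha,\beta)\mapsto\alpha-K^{*\top}\beta\in L^2(0,T)$ on pairs of order at most $M$. Its Gram determinant is analytic in $(Q,R)$ by Lemma \ref{L1}, and vanishes exactly when a relation exists. Suppose it vanishes for all weights. We must show that the plant is constant.

\emph{Step 1: invariant subspaces.} The hypothesis is preserved by constant changes of state and input coordinates. So it holds for every scaled plant (\ref{scaled}): for all weights and all $\eps$, there are $\alpha_\eps$ and $\beta_\eps\ne0$ of order at most $M$ with
\begin{equation}\label{rel}
\alpha_\eps=P_\eps BS\beta_\eps.
\end{equation}
Let $H_\eps$ be $H$ with $A_\eps$ in place of $A$, and put $\nabla=\eps\,d/dt-H_\eps$. By the Riccati equation, $\nabla$ maps sections $(\xi,P_\eps\xi)$ of the graph of $P_\eps$ to sections of that graph. The vector $y=(BS\beta_\eps,\alpha_\eps)$ is such a section, and $y\ne0$ because $B$ has rank $m$. Hence $y,\nabla y,\nabla^2y,\dots$ span a nonzero $\nabla$-invariant subspace $\mathcal W_\eps\subset\K^{2n}$ inside the graph. It is isotropic for the standard symplectic form, since $P_\eps$ is symmetric.

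Let $r=\dim\mathcal W_\eps$. The Pl\"ucker vector $\pi_\eps=y\wedge\nabla y\wedge\dots\wedge\nabla^{r-1}y$ is a nonzero Laurent polynomial of order bounded independently of $\eps$. For a matrix $Y$, let $Y^{[r]}$ be the induced derivation on $\Lambda^r\CC^{2n}$. Invariance says that
\begin{equation}\label{plu}
\eps\pi_\eps'-H_\eps^{[r]}\pi_\eps\ \text{ is proportional to }\ \pi_\eps.
\end{equation}
Along a sequence $\eps\to0$, $r$ is constant and the normalized $\pi_\eps$ converge to some $\pi\ne0$. Decomposability and isotropy pass to the limit. By (\ref{plu}), $\pi$ represents an isotropic subspace $\mathcal W\subset\K^{2n}$ invariant under $\lim H_\eps$.

\emph{Step 2: all $\cV_j$ are constant.} Suppose $\cV_1,\dots,\cV_{j-1}$ have constant bases, and form (\ref{scaled}). Choose $Q,S>0$ with entries algebraically independent over the field generated by the coefficients of $(\bar A,B)$. Use the notation of Lemma \ref{L4} for this pair, so that $\cV=\cV_j$.

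Normalize $\beta_\eps$ in (\ref{rel}) and pass to a sequence with $\beta_\eps\to\beta\ne0$. By Lemma \ref{L5}, for all but finitely many $t$ in a period, $X^\top P_\eps X$ converges to the stabilizing solution $P_\cV$ of the algebraic Riccati equation of $H_\cV(t)$. Thus $X^\top\alpha_\eps\to P_\cV B_\cV S\beta$ at these points. The left side is a trigonometric polynomial of bounded order, so the limit is one too.

Hence $(B_\cV S\beta,\,P_\cV B_\cV S\beta)$ is a nonzero vector over $\K$ that lies in the stable subspace of $H_\cV(t)$ for almost all real $t$. Its minimal polynomial $f\in\K[\mu]$ under $H_\cV$ is Hurwitz for almost all real $t$. So $f$ and $f^-$ are coprime, and $ff^-$ divides $\chi_\cV$. By Lemma \ref{L4}, $\cV_j$ has a constant basis.

By induction we reach $j=\nu$, which we fix from now on. Lemma \ref{L4} then gives
$$[\bar A,B]=\kappa(t)[A_0,B_0],$$
with $A_0,B_0$ real constant matrices and $\kappa$ a nonzero real trigonometric polynomial.

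\emph{Step 3: $\kappa$ is constant.} The subdiagonal blocks of $A_0$ are onto, and the first block of $B_0$ is invertible. In suitable bases of the blocks and of the input, $(A_0,B_0)$ is therefore a direct sum of chains of integrators. Let $H_0$ be its Hamiltonian matrix, with diagonal weights. A chain of length $l$ contributes the factor $(-\mu^2)^l+\sum_{i=1}^lq_i(-\mu^2)^{l-i}$ to the characteristic polynomial, up to sign, where the $q_i>0$ are free. Choose the weights so that $H_0$ has simple eigenvalues.

Let $E=\diag(0,I_n)$. We claim that all diagonal entries of $E$ in an eigenbasis of $H_0$ equal $1/2$. Let $J$ act as $(-1)^i$ on block $i$. Then $JA_0=-A_0J$, and so $\left[\begin{smallmatrix}0&J\\J&0\end{smallmatrix}\right]H_0$ is symmetric. The left eigenvector belonging to an eigenvector $(x,p)$ is thus $(p^\top J,x^\top J)$. The diagonal entry is $x^\top Jp/(2x^\top Jp)=1/2$, as claimed.

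For $y=(x,p)$ put $\tilde y=(x,\kappa p)$. The equation $\eps y'=H_\eps y$ becomes
\begin{equation}\label{gauge}
\tilde y'=\Big(\frac\kappa\eps H_0+\frac{\kappa'}\kappa E+G(t,\eps)\Big)\tilde y,
\end{equation}
where $G=\eps^{-1}\diag(A_\eps-\bar A,\,-(A_\eps-\bar A)^\top)$ is entire in $t$ and polynomial in $\eps$. In these coordinates the limit $\mathcal W$ of Step 1 is $H_0$-invariant, so it is spanned by $r$ constant eigenvectors. Let $\mathbf w$ be their wedge product. Let $\mathbf w^\vee$ be the wedge product of the dual left eigenvectors, and $\lambda$ the sum of the $r$ eigenvalues. Then
$$\mathbf w^\vee\mathbf w=1,\qquad\mathbf w^\vee H_0^{[r]}=\lambda\mathbf w^\vee,\qquad\mathbf w^\vee E^{[r]}\mathbf w=r/2.$$
By Lemma \ref{L5}, in the original coordinates $\mathcal W$ lies in the graph of a positive definite matrix for almost all real $t$. So some coordinate of $\mathbf w$ involving only rows of $p$ is nonzero.

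Suppose $\kappa$ is nonconstant. Being real for real $t$, it is not a monomial in $z$, so it has a zero $t_1\in\CC$, of some order $\ell\ge1$. Take a small circle around $t_1$ on which $\pi\ne0$ and whose closed disk contains no other zero of $\kappa$.

Let $\Psi_\eps$ be the wedge product of $r$ independent solutions of $\eps y'=H_\eps y$ that lie in $\mathcal W_\eps$. It is entire and proportional to $\pi_\eps$. Let $\tilde\Psi_\eps$ be its transform, and $\psi_\eps=\mathbf w^\vee\tilde\Psi_\eps$. Then $\tilde\Psi_\eps/\psi_\eps\to\mathbf w$ uniformly on the circle. By (\ref{gauge}), on the circle,
$$\frac{\psi_\eps'}{\psi_\eps}=\frac{\lambda\kappa}\eps+\frac r2\frac{\kappa'}\kappa+\mathbf w^\vee G(t,0)^{[r]}\mathbf w+o(1).$$
The first and third terms are entire, so the winding number of $\psi_\eps$ tends to $r\ell/2$.

Let $m_\eps$ be the coordinate of $\Psi_\eps$ given by the rows of $p$ chosen above. Then $\kappa^rm_\eps/\psi_\eps$ tends uniformly to a nonzero constant on the circle. So the winding number of $m_\eps$ tends to $r\ell/2-r\ell<0$. This is impossible for an entire function. Hence $\kappa$ is constant.

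\emph{Step 4: the remaining blocks are constant.} Now $B$ and the subdiagonal blocks of $A$ are constant. Suppose some $A_{il}$ with $l\ge i$ is not. For each nonconstant block let $d_{il}$ be the highest power of $z$ in it. This is positive because the plant is real. Put $q=\min(l-i+1)/d_{il}$ over these blocks.

Replace $z$ by $\eps^{-q}z$, a substitution that commutes with $d/dt$. Then $A_\eps(\eps^{-q}z)$ converges to a nonconstant polynomial matrix $\hat A(z)$. It has the same block form and the same subdiagonal as $A$, so $(\hat A,B)$ satisfies the Kalman rank condition over $\K$.

Choose $Q,S>0$ with entries algebraically independent over the field generated by the coefficients of $(\hat A,B)$. Apply the limit argument of Step 1 to $\pi_\eps(\eps^{-q}z)$. It gives a nonzero isotropic subspace of $\K^{2n}$ invariant under the Hamiltonian matrix of $(\hat A,B)$. Let $f$ be the characteristic polynomial on this subspace. On the quotient of $\K^{2n}$ by its symplectic complement, the characteristic polynomial is $\pm f^-$. So $ff^-$ divides $\chi$, and Lemma \ref{L4} gives $[\hat A,B]'=\gamma[\hat A,B]$. As $B$ is constant, $\gamma=0$ and $\hat A$ is constant. This contradiction completes the proof.

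\subsection{Proof of Theorem \ref{T2}}
Call a random variable \emph{tame} if all its moments are finite. The letter $\zeta$ denotes a tame variable that does not depend on $k$ and may change from line to line. Put $x_k=x(t_k)$, $\ell_k=\log(k+3)$ and $Z_k=\int_0^{t_k}dw\,\phi^\top$, so that
\begin{equation}\label{ls}
\hat\Theta_k-\Theta=(Z_k-\Theta)V_k^{-1}.
\end{equation}
For each row $Z$ of $Z_k$, the process $(\det V_k)^{-1/2}\exp(\frac12ZV_k^{-1}Z^\top)$ is a Gaussian mixture of exponential supermartingales, as in \cite{APS}. Its supremum therefore exceeds $s$ with probability at most $1/s$. The $\nu_k$ are independent and identically distributed with Gaussian tails. Hence there is a tame $\zeta_0\ge1$ such that, for all $k$,
\begin{equation}\label{tame}
\|(\hat\Theta_k-\Theta)V_k^{1/2}\|^2\le\zeta_0\log L_k,\qquad\nu_k^2\le\zeta_0\ell_k,\qquad\sum_{j\le k}\nu_j^2\le\zeta_0(k+1).
\end{equation}

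\emph{Step 1: the transient.} Let $k_0$ be the first $k$ with $L_k\ge C_0\zeta_0^4$, where $C_0$ is a large constant. The gain is always at most $\log L_k$, so Gronwall's inequality gives $L_{k+1}\le(\zeta_0L_k)^C$. Thus $L_{k_0}$ is tame. So are $k_0\le L_{k_0}$ and $D(t_{k_0})\le CL_{k_0}$.

\emph{Step 2: stability.} Let $k\ge k_0$. If $\lambda_{\min}(V_k)\ge\sqrt{L_k}$, then
\begin{equation}\label{acc}
\|\hat\Theta_k-\Theta\|^2\le\zeta_0L_k^{-1/2}\log L_k\le L_k^{-1/4}\log L_k.
\end{equation}
For large $C_0$, the other two tests are then passed and $\hat K_k$ is close to $K^*$. In the norm $|\cdot|_*$ defined by $P^*(0)$, such a period gives $|x_{k+1}|_*\le\varrho|x_k|_*+C\nu_k$, with a fixed $\varrho<1$.

Let $b_k=a_k$ in probing periods and $b_k=0$ otherwise. In every period $k\ge k_0$ we have $\sup|\phi|\le C(|x_k|+\nu_k+b_k)$ and $\nu_k^2\le L_k^{-1/4}a_k^2$. Hence $L_{k+1}\le CL_k$. These constants do not depend on $C_0$.

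If period $k$ is a probe, Lemma \ref{L6} gives $\lambda_{\min}(V_{k+1})\ge c_0a_k^2/2$. The next probe, in period $j$ say, then requires $L_j\ge(\frac12c_0\log C_0)^2L_k$. By enlarging $C_0$ we ensure that $L_j\ge4L_k$ and that $j-k$ exceeds any prescribed constant. The contraction between probes then outweighs the growth during them. So, for some $\varrho_1<1$,
\begin{equation}\label{state}
|x_k|\le C\varrho_1^{k-k_0}|x_{k_0}|+C\sum_{j=k_0}^{k-1}\varrho_1^{k-j}(\nu_j+b_j),\qquad\sum_{j=k_0}^kb_j^2\le2a_k^2.
\end{equation}
Summing squares gives $L_k\le\zeta(k+1)+C\sqrt{L_k}\log L_k$. Thus $L_k\le\zeta(k+1)$ for all $k$, which is the first claim of a).

\emph{Step 3: the general bound.} By (\ref{acc}), a non-probing period $j\ge k_0$ adds at most $\zeta\ell_j(j+1)^{-1/2}(L_{j+1}-L_j)$ to $D$. By (\ref{state}), a probing period adds at most $C(\varrho_1^{j-k_0}L_{k_0}+a_j^2)$. Summation by parts and (\ref{state}) give
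\begin{equation}\label{crude}
D(t_k)\le\zeta\sqrt{k+1}\,\ell_k.
\end{equation}
With (\ref{reg}), this proves a).

\emph{Step 4: probing stops.} Assume $\Gamma>0$. By Fact \ref{F1}, (\ref{comp}), (\ref{crude}) and the Cauchy--Schwarz inequality, $V_k-t_k\Gamma=O(k^{3/4}\ell_k)$ in every $L^q$. Summing high moments over $k$ gives $\|V_k-t_k\Gamma\|\le\zeta k^{0.8}$ for $k\ge1$. So there is a tame $k_1>k_0$ such that $V_k\ge t_k\Gamma/2$ and $\lambda_{\min}(V_k)\ge\sqrt{L_k}$ for all $k\ge k_1$. No probe occurs from period $k_1$ on.

\emph{Step 5: the constant.} For $k\ge k_1$, (\ref{tame}) and (\ref{state}) give $\|\hat\Theta_k-\Theta\|^2\le\zeta\ell_k/k$, and $|x|^2\le\zeta\ell_k$ in period $k$. Since $k_1$ and $D(t_{k_1})$ are tame,
$$D(t_{k+1})-D(t_k)\le\zeta\ell_k^2/(k+1)\quad\text{for all }k.$$
Hence $D(t_k)\le\zeta\ell_k^3$, and $|x-x^*|^2\le\zeta\ell_k^2/(k+1)$ in period $k$.

Let $Z_k^*=\int_0^{t_k}dw\,\phi^{*\top}$ and $k^-=k-\lfloor\sqrt k\rfloor$. By (\ref{comp}) and the Burkholder--Davis--Gundy inequality, $Z_k=O(k^{1/2})$ and $Z_k-Z^*_{k^-}=O(k^{1/4})$ in every $L^q$. For $k\ge k_1$ we also have $\|V_k^{-1}-\Gamma^{-1}/t_k\|\le\zeta k^{-1.2}$. Insert these estimates in (\ref{ls}) and expand $\hat K_k$ to first order. On the event $\{k\ge k_1\}$, uniformly in period $k$ and in every $L^q$,
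$$v(t)=-t_k^{-1}\,\partial K[Z^*_{k^-}\Gamma^{-1}](t)\,x^*(t)+O(k^{-0.6}).$$
The complementary event has probability $O(k^{-q})$ for every $q$, so its contribution is negligible.

Up to an exponentially small term, $x^*(t)$ is independent of $Z^*_{k^-}$, and its second moment matrix is $\Sigma(t)+o(1)$. The rows of $Z^*_{k^-}$ are centered and uncorrelated, each with covariance $t_k\Gamma+o(k)$. Since $\mathcal J$ is quadratic,
$$\E[D(t_{k+1})-D(t_k)]=Tt_k^{-2}\,\E\mathcal J(Z^*_{k^-}\Gamma^{-1})+o(1/k)=(c^*+o(1))/k.$$
Summing over $k$ and using (\ref{reg}) proves b).

\subsection{Proof of Theorem \ref{T3}}
By Girsanov's theorem \cite[Chapter 7]{LS}, the laws of the data on $[0,t]$ for different $\Theta$ are equivalent, with likelihood proportional to $\exp\big(\int_0^t(\Theta\phi)^\top dx-\frac12\int_0^t|\Theta\phi|^2ds\big)$.

a) Suppose the claim fails. Then there are $\delta>0$ and a compact set $\mathcal U$ of self-exciting plants, of positive measure, with $\mathcal R_\Theta(\tau)\le(c^*(\Theta)-\delta)\log\tau$ for all $\Theta\in\mathcal U$ and all integers $\tau$ beyond a common threshold. Draw $\Theta$ uniformly from $\mathcal U$, and let $\E$ include this average. By (\ref{reg}),
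\begin{equation}\label{contra}
\E D(\tau)\le(\E c^*-\delta+o(1))\log\tau.
\end{equation}

Put $U_t=\int_0^t\phi\phi^\top ds$. By (\ref{comp}), (\ref{contra}) and Fact \ref{F1}, $U_t/t\to\Gamma$ in probability and $\E\tr U_t=O(t)$. When $U_t>0$, the posterior law of $\Theta$ is a Gaussian law conditioned on $\mathcal U$. Its rows have covariance $U_t^{-1}$ and are independent before conditioning. Its center is $\Theta+(\int_0^tdw\,\phi^\top)U_t^{-1}$, which is $\Theta+O(t^{-1/2})$ in probability. Almost every $\Theta\in\mathcal U$ is a Lebesgue density point. So the Gaussian mass removed by the conditioning tends to zero in probability.

Let $\bar K_t$ be the posterior mean of $K^*(t)$, and $Y_t$ the posterior mean of $(K^*(t)-\bar K_t)^\top R(K^*(t)-\bar K_t)$. A Taylor expansion now gives, in probability,
$$tY_t-Y_\Theta(t)\to0,\qquad Y_\Theta(t)=\E_\Xi\big[\partial K[\Xi\Gamma^{-1/2}](t)^\top R\,\partial K[\Xi\Gamma^{-1/2}](t)\big].$$
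Since $u(t)$ and $x(t)$ are functions of the data, $\E v^\top Rv\ge\E x^\top Y_tx$. For $0<\eta<1$ and $e=x-x^*$, we have $x^\top Y_tx\ge(1-\eta)x^{*\top}Y_tx^*-\eta^{-1}e^\top Y_te$. Use this on the event $\|tY_t-Y_\Theta(t)\|\le\eta$, and use $Y_t\ge0$ elsewhere. As $x^*$ has bounded moments,
$$t\,\E v^\top Rv\ge\E\tr(Y_\Theta(t)\Sigma(t))-C\eta-o(1)-C\eta^{-1}\E|e(t)|^2.$$
The first term on the right is periodic with mean $\E c^*$. Also $\int_1^\infty t^{-1}\E|e|^2dt<\infty$, by (\ref{comp}) and (\ref{contra}). Dividing by $t$ and integrating gives $\E D(\tau)\ge(\E c^*-C\eta-o(1))\log\tau$. For small $\eta$ this contradicts (\ref{contra}).

b) Take a relation $(\alpha,\beta)$ of order $N$ and $0\ne\xi\in\RR^n$. Let $\Delta$ represent $[\Delta A,\Delta B]=\xi[\alpha^\top,\beta^\top]$. Then $\Delta\phi=\xi\beta^\top v$ and $\Delta A-\Delta BK^*=0$. Differentiating (\ref{pre}) shows that $P^*$ has zero derivative along $\Delta$. Hence $\partial K[\Delta]=S\beta\xi^\top P^*\not\equiv0$, and $\mathcal J(\Delta)>0$.

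Use the indices $0$ and $1$ for $\Theta$ and $\Theta+\tau^{-1/4}\Delta$. Let $D_0,D_1$ be the corresponding values of $D(\tau/2)$. Both are functions of the data. Suppose $\E_0D_0\le\delta\sqrt\tau$. The relative entropy of the two laws on $[0,\tau/2]$ is then
$$\tfrac12\tau^{-1/2}\,\E_0\int_0^{\tau/2}|\xi\beta^\top v|^2dt\le C\delta.$$
Under law $0$, write $u+K_1^*x=v+(K_1^*-K_0^*)(x^*+e)$. By Fact \ref{F1}, (\ref{comp}) and Markov's inequality, the event $D_1\ge\mathcal J(\Delta)\sqrt\tau/4$ has probability at least $3/4$ when $\delta$ is small and $\tau$ is large. By Pinsker's inequality, it has probability at least $1/2$ under law $1$ when $\delta$ is small. Therefore $\max(\E_0D_0,\E_1D_1)\ge c\sqrt\tau$, and (\ref{reg}) completes the proof.

\begin{thebibliography}{99}
\bibitem{Polderman} J. W. Polderman, ``On the necessity of identifying the true parameter in adaptive LQ control,'' \emph{Systems Control Lett.}, vol. 8, pp. 87--91, 1986.
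\bibitem{AS} Y. Abbasi-Yadkori and C. Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{Proc. COLT}, 2011.
\bibitem{SF} M. Simchowitz and D. J. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. ICML}, 2020.
\bibitem{Cassel} A. Cassel, A. Cohen, and T. Koren, ``Logarithmic regret for learning linear quadratic regulators efficiently,'' in \emph{Proc. ICML}, 2020.
\bibitem{Jedra} Y. Jedra and A. Proutiere, ``Minimal expected regret in linear quadratic control,'' arXiv:2109.14429, 2021.
\bibitem{FTM} M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, ``On adaptive linear-quadratic regulators,'' \emph{Automatica}, vol. 117, 2020.
\bibitem{Liu} Z. Liu, ``Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR,'' arXiv:2609.37063, 2026.
\bibitem{ZS} I. Ziemann and H. Sandberg, ``On uninformative optimal policies in adaptive LQR with unknown B-matrix,'' in \emph{Proc. L4DC}, 2021.
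\bibitem{Basei} M. Basei, X. Guo, A. Hu, and Y. Zhang, ``Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon,'' \emph{J. Mach. Learn. Res.}, vol. 23, 2022.
\bibitem{Minasyan} E. Minasyan, P. Gradu, M. Simchowitz, and E. Hazan, ``Online control of unknown time-varying dynamical systems,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{PJ} B. Pang and Z.-P. Jiang, ``Adaptive optimal control of linear periodic systems: An off-policy value iteration approach,'' arXiv:1901.08650, 2019.
\bibitem{PJM} B. Pang, Z.-P. Jiang, and I. Mareels, ``Reinforcement learning for adaptive optimal control of continuous-time linear periodic systems,'' \emph{Automatica}, vol. 118, 2020.
\bibitem{BCD} S. Bittanti, P. Colaneri, and G. De Nicolao, ``The periodic Riccati equation,'' in \emph{The Riccati Equation}. Springer, 1991, pp. 127--162.
\bibitem{KKO} P. Kokotovi\'c, H. K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.
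\bibitem{SM} L. M. Silverman and H. E. Meadows, ``Controllability and observability in time-variable linear systems,'' \emph{SIAM J. Control}, vol. 5, pp. 64--73, 1967.
\bibitem{Kovacic} J. J. Kovacic, ``An algorithm for solving second order linear homogeneous differential equations,'' \emph{J. Symbolic Comput.}, vol. 2, pp. 3--43, 1986.
\bibitem{LW} T. L. Lai and C.-Z. Wei, ``Asymptotically efficient self-tuning regulators,'' \emph{SIAM J. Control Optim.}, vol. 25, pp. 466--481, 1987.
\bibitem{Jouanolou} J.-P. Jouanolou, \emph{Th\'eor\`emes de Bertini et Applications}. Birkh\"auser, 1983.
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NeurIPS}, 2011.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.
\end{thebibliography}
\end{document}
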